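\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{(Private) Kernelized Bandits with Arbitrary User Bias:\\ Minimax Regret without a Model of the Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an agent that maximizes the average reward of a population over $T$ rounds, using feedback from $N$ sampled users. Earlier work assumes that a user's bias is a Gaussian process whose covariance is the kernel of the global reward. We assume only that rewards are bounded. The known route to this generality treats the bias as misspecification, which multiplies the sampling error $N^{-1/2}$ by $\sqrt{\gamma_T}$, where $\gamma_T$ is the maximum information gain. We show that the correct factor is $\sqrt{1+\gamma_T/N}$. For large decision sets $\cD$, the minimax regret over kernels of a given information gain is, up to powers of $\log T$ and capped at $T$,
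\[
\sqrt{\gamma_TT}+T\sqrt{\frac{\log|\cD|}{N}\Big(1+\frac{\gamma_T}{N}\Big)} .
\]
The upper bound rests on a new result in experimental design: $\tilde O(\gamma_T)$ actions, chosen in $O(\log\gamma_T)$ phases, make the prediction variance logarithmic everywhere, however the errors are correlated. Adaptivity is necessary, since designs fixed in advance suffer the full factor $\sqrt{\gamma_T}$. We also show that, for polynomially many actions, differential privacy replaces the term $T\sqrt{\gamma_T}/N$ by $T\sqrt{\gamma_T}/(\eps N)$. This is optimal up to logarithms in both the central and the shuffle model.
\end{abstract}

\section{Introduction}
Kernelized bandits model the sequential optimization of an unknown function $f$ that has small norm in a reproducing kernel Hilbert space (RKHS)~\cite{SKKS}. In pricing, network configuration and policy making, $f(x)$ is an average over a large population and cannot be measured directly. Li, Zhou and Ji~\cite{LZJ} formulated this situation as \emph{kernelized bandits with distributed biased feedback}. The agent recruits some users, and user $u$ reports on her own reward function $f_u$. Her bias $f_u-f$ does not average out over time. With $N\asymp T^\alpha$ users, their algorithm \texttt{DPBE} has regret $\tilde O(\sqrt{\gamma_TT}+T/\sqrt N)$.

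That guarantee assumes $f_u\sim\mathcal{GP}(f,k)$, where $k$ is the same known kernel that describes $f$. Dynamic pricing shows how strong this assumption is. A customer with valuation $v$ pays $x\one\{x\le v\}$ at price $x$. Average revenue can be very smooth, while every individual revenue curve has a jump. The same happens when a learning system is tuned on $N$ validation examples: the risk may be regular in the hyperparameters although the loss on one example is erratic. The authors of~\cite{LZJ} list the choice of a workable assumption on the bias as the first difficulty of the kernel setting.

There is a good reason to expect that some assumption is needed. The average of $N$ arbitrary users is a function outside the model, at distance about $N^{-1/2}$ from $f$. A misspecification of size $\zeta$ costs about $\zeta\sqrt{\gamma_T}$ per round, and in general no algorithm avoids this amplification~\cite{DKWY,LSW,BK}. This suggests regret $T\sqrt{\gamma_T/N}$, which one also gets by asking each user about a single action.

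We show that sampling bias is much less harmful than misspecification. The users' disagreement reveals where the error is being amplified, and the agent can move its experiments there. Our contributions are the following.

\begin{itemize}
\item We give an algorithm, \emph{covariance-guided variance reduction} (\texttt{CGVR}), for every kernel and every population with bounded rewards. Its regret is
\[
\tilde O\big(\sqrt{\gamma_TT}+T\sqrt{L/N}+T\sqrt{\gamma_TL}/N\big),\qquad L\asymp\log(|\cD|T),
\]
where $\tilde O$ hides only powers of $\log T$. Its communication cost has the same order as that of \texttt{DPBE}.
\item We prove that all three terms are necessary, even for exponentially large decision sets. The third term is caused by rare types of users. We also prove that designs fixed in advance cannot attain this accuracy.
\item We give a second algorithm, \emph{certify-then-estimate} (\texttt{CTE}), which is private for worst-case user data in the central and shuffle models. For polynomially many actions, it lowers the privacy cost of~\cite{LZJ} from $\tilde O(T\gamma_T/(\eps N))$ to $\tilde O(T\sqrt{\gamma_T}/(\eps N))$, and we prove a matching lower bound.
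\item For Gaussian biases with an arbitrary unknown covariance, we show that the non-private \texttt{CTE} has no third term.
\end{itemize}

\section{Related Work}
\noindent\textbf{Kernelized bandits.} With unbiased feedback, regret $\tilde O(\sqrt{\gamma_TT})$ is attained by repeatedly querying the action of largest posterior variance~\cite{Vak,LS}. Ma and Scarlett~\cite{MaS} give a nearly matching lower bound for general kernels. \texttt{CGVR} uses the same greedy rule, with a posterior that depends on the measured correlations of the users' rewards.

\smallskip\noindent\textbf{Distributed biased feedback.} The closest works are~\cite{LZJ} and its linear predecessor~\cite{LZJlin}. Both require each user to follow the model of the global reward, as a Gaussian process with covariance $k$ or as a linear function with a sub-Gaussian parameter. These assumptions rule out amplification.

\smallskip\noindent\textbf{Misspecification.} The $\sqrt d$ amplification in linear models is due to Du et al.~\cite{DKWY} and Lattimore et al.~\cite{LSW}, whose nearly orthogonal features we reuse. Bogunovic and Krause~\cite{BK} treat kernels. Maran and Szepesv\'ari~\cite{MS} reduce the amplification for kernels with additional spectral structure. Our upper bounds need no such structure.

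\smallskip\noindent\textbf{Experimental design with correlated errors.} The Kiefer--Wolfowitz theorem~\cite{KW} concerns uncorrelated errors. Optimality conditions for a known covariance appear in~\cite{DPZ}, and two-stage designs for univariate random functions in~\cite{MR}. Gaussian process regression with correlated noise is also used in simulation with common random numbers~\cite{CAN,PPB}. We know of no earlier variance bound like Theorem~\ref{thm:design} that holds for all features and all unknown correlations. The sample-and-halve structure of \texttt{CTE} is borrowed from Clarkson~\cite{Cla} and Cohen et al.~\cite{Coh}.

\section{Preliminaries}
\textbf{Notation.} Let $[n]=\{1,\dots,n\}$. Logarithms are natural unless marked, $\preceq$ is the semidefinite order, and unspecified constants are absolute. A \emph{list} of actions may contain repetitions. We take $T\ge2$.

\subsection{Problem Setting}
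The agent knows a finite decision set $\cD$ and a kernel $k$ on it. In round $t$ it plays $x_t\in\cD$, and each participating user $u$ observes a local reward $y_{u,t}$.

\begin{assumption}\label{a1}
The kernel satisfies $k(x,x)\le1$. The global reward $f$ has RKHS norm $\|f\|\le1$.
\end{assumption}

\begin{assumption}\label{a2}
Users are drawn independently from an unknown population. User $u$ has, for each action $x$, a reward distribution on $[-1,1]$ with mean $f_u(x)$, and $y_{u,t}$ is a fresh draw from her distribution at $x_t$. The population average is $\E_u f_u(x)=f(x)$.
\end{assumption}

Nothing relates the individual functions $f_u$ to $k$. The regret is
\[
R(T)=\sum_{t=1}^T\Big(\max_{x\in\cD}f(x)-f(x_t)\Big)\le 2T .
\]

\subsection{Learning with Communication}
The agent may recruit at most $N$ users. Our algorithms work in phases. Each user takes part in one phase and reports at its end. As in~\cite{LZJ}, the communication cost is the number of scalars that users send. Our lower bounds also hold for agents that see the rewards of all $N$ users after every round.

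\subsection{Information Gain}
Let $\varphi(x)=k(x,\cdot)$, so that $f(x)=\varphi(x)^\top f$. The RKHS is finite-dimensional because $\cD$ is finite. For a list $X$, let $\Phi_X$ have rows $\varphi(x)^\top$ for $x\in X$, and let $K_X=\Phi_X\Phi_X^\top$. The maximum information gain is
\[
\gamma_T=\max_{X\in\cD^T}\tfrac12\log\det(I+K_X).
\]
Throughout, $\gamma$ is an integer and $L$ a real number, both known to the agent, with
\begin{equation}\label{eq:par}
\gamma\ge\max\{\gamma_T,2\},\qquad L\ge\max\{\log|\cD|,\log(8T)\}.
\end{equation}
The minimax regret is
\[
R^*(T,N,\gamma,L)=\sup_{(\cD,k)}\ \inf_{\text{algorithms}}\ \sup_{\text{populations}}\E[R(T)],
\]
where the suprema range over instances satisfying~\eqref{eq:par} and Assumptions~\ref{a1} and~\ref{a2}.

\section{Algorithm Design}
\subsection{New Challenges and Main Ideas}
\textbf{(i) Why is the bias amplified?} Kernel regression predicts $f(x)$ by a weighted sum $w^\top y$ of about $\gamma$ rewards, with $\|w\|_2$ of order one. Independent errors give this sum a standard deviation of order one. But the errors of a single user can be aligned with the signs of $w$. The standard deviation is then $\|w\|_1$, which can be of order $\sqrt\gamma$.

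\textbf{(ii) Where should the agent experiment?} The covariance of the rewards can be measured only at actions that have been played. Choosing each new action from the data of the same users risks overfitting to them. Recruiting a new group for each action would divide $N$ by $\gamma$.

\textbf{Our approach.} The covariance at the played actions already determines the variance of the prediction at \emph{every} action. Moreover, once an action is played, its prediction variance is at most one, whatever the correlations. We therefore play a batch of actions with large variance, measure their covariance on new users, and repeat. The threshold for ``large'' rises slightly in each phase. This forces the batch size to halve, so that only $O(\log\gamma)$ groups of users are needed.

\subsection{Covariance-Guided Variance Reduction (\texttt{CGVR})}
Set
\[
H=2\lceil\log_2\gamma\rceil+2,\quad \lambda=\frac{2\gamma}{T},\quad n=\Big\lfloor\frac N{2H}\Big\rfloor,\quad \eta=\frac{32H\gamma\log T}{n},\quad G=\lceil16L\rceil .
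\]
We assume $T\ge2H\gamma$ and $n\ge32L$. Otherwise the bound of Theorem~\ref{thm:regret} is at least a constant times $T$, and the agent plays a fixed action.

\medskip\noindent\textbf{Algorithm 1 (\texttt{CGVR}).} Let $V_0=\lambda I$. For $l=1,2,\dots$ perform Steps 1--3.
\begin{enumerate}
\item \textbf{Action selection.} Start with $W=V_{l-1}$ and an empty list $X_l$. While
\[
\max_{x\in\cD}\log\big(1+\varphi(x)^\top W^{-1}\varphi(x)/H\big)>2l/H,
\]
append a maximizer $x$ to $X_l$ and add $\varphi(x)\varphi(x)^\top/H$ to $W$. If $X_l$ remains empty, set $V=V_{l-1}$ and go to Step 4.
\item \textbf{Feedback collection.} Recruit $n$ \emph{calibration} users and $n$ \emph{estimation} users. Play each entry of $X_l$ once. Each of these users sends her vector of rewards $y_u$.
\item \textbf{Covariance update.} Let $\hat Q_l$ be the average of $y_uy_u^\top$ over the calibration users. With $\Phi_l=\Phi_{X_l}$, set
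\[
C_l=\frac{\hat Q_l+\eta I}{1+\eta},\qquad V_l=V_{l-1}+\Phi_l^\top C_l^{-1}\Phi_l .
\]
\item \textbf{Estimation.} From the estimation users of each phase, form $G$ disjoint groups of size $\lfloor n/G\rfloor$. Let $\bar y_{l,g}$ be the average vector of group $g$ in phase $l$. Compute
\[
\hat f_g(x)=\varphi(x)^\top V^{-1}\sum_l\Phi_l^\top C_l^{-1}\bar y_{l,g},\qquad \hat f(x)=\operatorname*{median}_{g\in[G]}\hat f_g(x).
\]
Play a maximizer of $\hat f$ in all remaining rounds.
\end{enumerate}

Each $\hat f_g$ is a Gaussian process posterior mean with noise covariances $C_l$. It can be computed from kernel evaluations alone, and the algorithm runs in time polynomial in $|\cD|$, $N$ and $\gamma$.

\section{Main Results}
We first state the deterministic result on which the analysis rests.

\begin{theorem}[Design under arbitrary correlations]\label{thm:design}
Let $T\ge2H\gamma$. In Step 3, let $C_l$ be any positive definite matrix with diagonal entries at most $1$, possibly chosen by an adversary who has seen $X_l$. Then $|X_l|<2^{1-l}H\gamma$. Hence Step 4 is reached after fewer than $H$ nonempty phases and fewer than $2H\gamma$ rounds. At that point,
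\[
\max_{x\in\cD}\varphi(x)^\top V^{-1}\varphi(x)\le7H .
\]
\end{theorem}

The proof is in Appendix~\ref{app:design}. The resulting regret bound is proved in Appendix~\ref{app:regret}.

\begin{theorem}[Regret and communication]\label{thm:regret}
Under Assumptions~\ref{a1} and~\ref{a2}, \texttt{CGVR} uses at most $N$ users, has communication cost at most $2\gamma N$, and satisfies
\[
\E[R(T)]=O\Big(\sqrt{H\gamma T}+HT\sqrt{\frac LN}+\frac{H^2T\sqrt{\gamma L\log T}}{N}\Big),\qquad H=O(\log\gamma).
\]
\end{theorem}

None of the three terms can be removed.

\begin{theorem}[Lower bound]\label{thm:lower}
If $\gamma\ge16L\log(8T)$, then
\[
R^*(T,N,\gamma,L)=\Omega\Big(\min\Big\{T,\ \sqrt{\gamma T}+T\sqrt{\frac LN}+\frac{T\sqrt{\gamma L}}{N\log^{3/2}(8T)}\Big\}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together, the two theorems determine the minimax regret.

\begin{corollary}\label{cor}
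If $\gamma\ge16L\log(8T)$, then for every $N\ge1$,
\[
R^*(T,N,\gamma,L)=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{\gamma T}+T\sqrt{\frac LN\Big(1+\frac\gamma N\Big)}\Big\}\Big).
\]
\end{corollary}

\begin{remark}[Number of users]
Let $L=O(\log T)$. The third term is dominated by the other two, up to logarithms, once $N\ge\min\{\gamma,\sqrt T\}$. In particular, the rate $\tilde O(\sqrt{\gamma T}+T^{1-\alpha/2})$ of~\cite{LZJ} is attainable for every $\alpha\ge1/2$ with no model of the bias. If $\gamma$ is as in Corollary~\ref{cor} and $\gamma\le T^{1-\Omega(1)}$, then $\tilde\Theta(T/\gamma+\sqrt T)$ users are necessary and sufficient for regret $\tilde O(\sqrt{\gamma T})$. The reduction to misspecification needs about $T$ users.
\end{remark}

\begin{remark}[Unbounded rewards]\label{rk:clip}
Suppose that a random user's reward at each action is only $O(1)$-sub-Gaussian, as in~\cite{LZJ}. Let $q=1/(NT^2)$. Clipping at a suitable level $b=O(\sqrt{\log(NT)})$ changes the mean at $x$ to $f(x)-c(x)$ with $|c(x)|\le q$. For the analysis, add $c(x)/q$ to each clipped reward independently with probability $q$. The new rewards have mean $f$ and are bounded by $b+1$. With probability at least $1-1/T$, all of the at most $NT$ observed values equal the clipped ones. So after clipping and rescaling, Theorems~\ref{thm:regret} and~\ref{thm:private} hold with an extra factor $O(b)$.
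\end{remark}

Within a phase, \texttt{DPBE} chooses its actions without looking at any rewards. No design of that kind can give the accuracy we need. Call an algorithm \emph{one-shot} if it fixes a possibly random list of at most $T$ actions, observes $N$ users on that list, and then recommends an action $\hat x$.

\begin{theorem}[Adaptivity is necessary]\label{thm:oneshot}
Let $\gamma\ge16\log^2(8T)$. There is a kernel on $8T$ actions with $\gamma_T\le\gamma$ such that every one-shot algorithm has, for some population satisfying Assumptions~\ref{a1} and~\ref{a2},
\[
\E\big[\max_xf(x)-f(\hat x)\big]=\Omega\Big(\min\Big\{1,\frac{\sqrt{\gamma/N}}{\log(8T)}\Big\}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $N=\gamma=\sqrt T$, one-shot algorithms have error $\tilde\Omega(1)$, while the final action of \texttt{CGVR} has error $\tilde O(N^{-1/2})$.

\section{Differential Privacy}
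\texttt{CGVR} inverts empirical covariance matrices, which are costly to privatize in spectral norm. We therefore give a second algorithm, which sees only noisy averages over groups of users.

\subsection{DP Definition and Algorithm}
A user's \emph{record} is the table, with entries in $[-1,1]$, of the rewards she would observe for each action in each round.

\begin{definition}
An algorithm is $(\eps,\delta)$-differentially private (DP) in the \emph{central model} if, for any two lists $U,U'$ of $N$ records that differ in one record, and any set $E$ of action sequences,
\[
\bP_U[(x_1,\dots,x_T)\in E]\le e^\eps\,\bP_{U'}[(x_1,\dots,x_T)\in E]+\delta .
\]
In the \emph{shuffle model}, the messages of each group are randomly permuted before they reach the agent, and the inequality must hold for everything the agent sees.
\end{definition}

Shuffle privacy implies central privacy. We use a \emph{private averaging routine} with parameter $\chi$. Given $s$ vectors in $[-1,1]^r$ with $r\le T$, it returns their average plus an error $\nu$ such that, conditionally on the inputs,
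\begin{equation}\label{eq:oracle}
\E\nu=0,\qquad \E\nu\nu^\top\preceq\frac{r\chi^2}{s^2}I .
\end{equation}
For $0<\eps<1$ and $0<\delta<1/2$, two known $(\eps,\delta)$-DP routines qualify.
\begin{itemize}
\item In the central model, the Gaussian mechanism~\cite[Theorem A.1]{DR} with sensitivity $2\sqrt r/s$ gives $\chi=O(\sqrt{\log(1/\delta)}/\eps)$.
\item In the shuffle model, the protocol of~\cite[Theorem 3.2]{CJMP} sums vectors of norm at most $\sqrt r$. It runs one unbiased scalar protocol independently on each coordinate, with variance $O(r\log^2(r/\delta)/\eps^2)$ per coordinate. This gives $\chi=O(\log(T/\delta)/\eps)$.
\end{itemize}
Exact, non-private averaging has $\chi=0$.

The idea is that ordinary ridge regression on a random list does not amplify the bias at a \emph{typical} action. Comparing independent groups of users shows which actions are typical. We set these aside and resample from the rest. In this section and in Appendix~\ref{app:private}, set
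\[
m=16\gamma,\quad \rho=\frac{2(m+1)}T,\quad J=\lceil3L\rceil,\quad G=\lceil768L\rceil,\quad n=\Big\lfloor\frac N{4JG}\Big\rfloor,\quad \tau=\frac{72}n+\frac{8m\chi^2}{n^2}.
\]
If $T<2Jm$, the bounds below are trivial and the agent plays a fixed action. For a list $X$ of length $m$, the ridge weights and the posterior variance at $x$ are
\begin{equation}\label{eq:ridge}
w_X(x)=(K_X+\rho I)^{-1}\Phi_X\varphi(x),\qquad \sigma_X^2(x)=\|\varphi(x)-\Phi_X^\top w_X(x)\|^2+\rho\|w_X(x)\|_2^2 .
\end{equation}

\noindent\textbf{Algorithm 2 (\texttt{CTE}).} Let $\cD_1=\cD$. For $l=1,\dots,J$, as long as $\cD_l\ne\emptyset$, perform Steps 1--3. Then perform Step 4.
\begin{enumerate}
\item \textbf{Action selection.} Play a list $X_l$ of $m$ independent uniform draws from $\cD_l$.
\item \textbf{Feedback collection.} Obtain private average reward vectors on $X_l$ from $2G$ new groups of $n$ users. Pair the groups, and let $z_1,\dots,z_G$ be the differences within the pairs.
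\item \textbf{Certification.} Certify $x\in\cD_l$ if $\sigma_{X_l}^2(x)\le\rho$ and $\frac1G\sum_g(w_{X_l}(x)^\top z_g)^2\le\tau$. The remaining actions form $\cD_{l+1}$.
\item \textbf{Estimation.} Replay all the lists, and obtain private averages from $G$ new groups of $2Jn$ users. Let $\tilde y_{l,g}$ be the part of the average of group $g$ that belongs to $X_l$. If $x$ was certified in phase $l$, let $\hat f(x)$ be the median over $g$ of $w_{X_l}(x)^\top\tilde y_{l,g}$. If $x$ was never certified, let $\hat f(x)=0$. Play a maximizer of $\hat f$ from then on.
\end{enumerate}

\subsection{Performance Guarantees}
\begin{theorem}[Privacy and regret]\label{thm:private}
Let $N\ge4JG$, a quantity of order $L^2$. With either private routine, \texttt{CTE} is $(\eps,\delta)$-DP in the corresponding model. Under Assumptions~\ref{a1} and~\ref{a2},
\[
\E[R(T)]=O\Big(\gamma L+\sqrt{\gamma T}+T\sqrt{\frac LN}+(1+\chi)\frac{T\sqrt\gamma\,L^{3/2}}{N}\Big).
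\]
\end{theorem}

\begin{theorem}[Private lower bound]\label{thm:plower}
Let $\gamma\ge16L\log(8T)$ and $0<\delta\le\eps\le1$. The minimax regret of algorithms that are $(\eps,\delta)$-DP in the central model is
\[
\Omega\Big(\min\Big\{T,\ \sqrt{\gamma T}+T\sqrt{\frac LN}+\frac{T\sqrt{\gamma L}}{\eps N\log^{3/2}(8T)}\Big\}\Big).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:private} and~\ref{app:lower}.

\begin{remark}[The price of privacy]
Let $L$ and $\log(1/\delta)$ be $O(\log T)$. In the common range of the two theorems, the minimax regret in both trust models is
\[
\tilde\Theta\big(\min\{T,\ \sqrt{\gamma T}+T/\sqrt N+T\sqrt\gamma/(\eps N)\}\big).
\]
Thus constant $\eps$ costs only logarithmic factors for every $N$, and a trusted agent gains only logarithmic factors over a shuffler.
\end{remark}

The same analysis shows that the third term disappears for Gaussian users.

\begin{theorem}[Unknown Gaussian covariance]\label{thm:gauss}
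Replace boundedness in Assumption~\ref{a2} by the following condition: a random user's reward vector on any fixed list is Gaussian, and each entry has second moment at most $1$. If $N\ge4JG$, then \texttt{CTE} with exact averaging has
\[
\E[R(T)]=O\big(\gamma L+\sqrt{\gamma T}+T\sqrt{L/N}\big).
\]
\end{theorem}

\section{Comparison with the State of the Art}
The table lists the part of the regret that depends on $N$, for polynomially many actions and without logarithms.

\begin{center}
\begin{tabular}{lll}
\toprule
Method & Model of the bias & Dependence on $N$\\
\midrule
\texttt{DPBE}~\cite{LZJ} & Gaussian, covariance $k$ & $T/\sqrt N$\\
\texttt{DP-DPBE}~\cite{LZJ} & Gaussian, covariance $k$ & $T/\sqrt N+T\gamma/(\eps N)$\\
Misspecified bandits~\cite{LSW,BK} & arbitrary & $T\sqrt{\gamma/N}$\\
\midrule
\texttt{CTE} & Gaussian, unknown covariance & $T/\sqrt N$\\
\texttt{CGVR} (tight) & arbitrary & $T/\sqrt N+T\sqrt\gamma/N$\\
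Private \texttt{CTE} (tight) & arbitrary & $T/\sqrt N+T\sqrt\gamma/(\eps N)$\\
\bottomrule
\end{tabular}
\end{center}

By Remark~\ref{rk:clip}, the last row improves the second row in its own model. The privacy proof of~\cite{LZJ} also uses the Gaussian model to bound the sensitivity, whereas ours holds for all records. In the other direction, our algorithms use a bound on $\gamma_T$ as an input, which the non-private \texttt{DPBE} does not need.

\section{Conclusion}
A population reward can be optimized without a model of the individual users. The worst-case amplification of their sampling error is $\sqrt{1+\gamma_T/N}$ up to logarithms. Attaining it requires experiments that adapt to the users' feedback.

\textbf{Future work.} Our lower bounds are worst-case over kernels of a given information gain, and particular kernels can be easier. The private upper and lower bounds also differ by a factor $L$ in the last term and by the additive term $\gamma L$. These gaps matter only for superpolynomially large decision sets.

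\appendix
\section{Useful Results}
The following three facts are standard.

\begin{lemma}\label{lem:gain}
If a list $X$ has $r\le T$ entries and $0<c\le T/(2r)$, then $\log\det(I+cK_X)\le2\gamma$.
\end{lemma}
\begin{proof}
Repeat each entry $s=\lfloor T/r\rfloor\ge c$ times. The new list $X'$ has length at most $T$, and $\det(I+K_{X'})=\det(I+s\Phi_X^\top\Phi_X)=\det(I+sK_X)$. Padding $X'$ to length $T$ cannot decrease this determinant.
\end{proof}

\begin{lemma}[Median of means]\label{lem:median}
The median of $G$ independent variables with common mean $\mu$ and variance at most $s^2$ lies within $2s$ of $\mu$, except with probability $e^{-G/8}$.
\end{lemma}
\begin{proof}
By Chebyshev's inequality, each variable misses the interval with probability at most $1/4$. By Hoeffding's inequality, half or more miss it with probability at most $e^{-G/8}$.
\end{proof}

\begin{lemma}[Matrix Chernoff bound~\cite{Tro}]\label{lem:chernoff}
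Let $Y_1,\dots,Y_n$ be independent positive semidefinite $r\times r$ matrices with $\E Y_i=I$ and $\|Y_i\|\le b$. Then $\frac1n\sum_iY_i\succeq\frac12I$, except with probability $re^{-n/(8b)}$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:design}}\label{app:design}
For a positive definite $W$ and a list $X$, put $W[X]=W+\Phi_X^\top\Phi_X/H$ and
\[
\cI_W(X)=\log\frac{\det W[X]}{\det W}=\log\det\big(I+\Phi_XW^{-1}\Phi_X^\top/H\big)\ge0 .
\]
Write $X\circ Z$ for concatenation. We use three properties.
\begin{itemize}
\item[(a)] $\cI_W(X)$ is nonincreasing in $W$, by the second expression.
\item[(b)] $\cI_W(X\circ Z)=\cI_W(X)+\cI_{W[X]}(Z)$, by the first expression. The left side is symmetric in $X$ and $Z$, so it is also at least $\cI_W(Z)$.
\item[(c)] $\cI_W(X)\le\sum_{x\in X}\cI_W(x)$, by Hadamard's inequality.
\end{itemize}
By (b), each action appended in phase $l$ increases $\cI_{V_{l-1}}$ of the list by more than $2l/H$. Together with the stopping rule, this gives
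\begin{equation}\label{eq:greedy}
\cI_{V_{l-1}}(X_l)\ge\frac{2l}H|X_l|,\qquad \max_{x\in\cD}\cI_{V_{l-1}[X_l]}(x)\le\frac{2l}H .
\end{equation}

\textbf{1) The first phase.} Suppose $|X_1|\ge H\gamma$, and let $X$ consist of its first $H\gamma$ entries. Then $\cI_{V_0}(X)>2\gamma$. But $\cI_{V_0}(X)=\log\det(I+\frac{T}{2H\gamma}K_X)\le2\gamma$ by Lemma~\ref{lem:gain}. Hence $|X_1|<H\gamma$.

\textbf{2) Played actions have small variance.} Let $x$ be the $i$-th entry of $X_l$. For any vector $v$, the Cauchy--Schwarz inequality gives
\[
v_i^2\le(C_l)_{ii}\,v^\top C_l^{-1}v\le v^\top C_l^{-1}v .
\]
Taking $v=\Phi_l\theta$ for arbitrary $\theta$ shows that $\varphi(x)\varphi(x)^\top\preceq\Phi_l^\top C_l^{-1}\Phi_l\preceq V_l$. Thus $\varphi(x)^\top V_l^{-1}\varphi(x)\le1$. By (c),
\begin{equation}\label{eq:played}
\cI_{V_l}(X_l)\le|X_l|/H .
\end{equation}

\textbf{3) The lists halve.} Since $V_l[X_l]\succeq V_{l-1}[X_l]$, properties (a) and (c) and Eq.~\eqref{eq:greedy} give $\cI_{V_l[X_l]}(X_{l+1})\le\frac{2l}H|X_{l+1}|$. Using~\eqref{eq:greedy} for phase $l+1$, then (b), then~\eqref{eq:played}, we obtain
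\[
\frac{2(l+1)}H|X_{l+1}|\le\cI_{V_l}(X_{l+1})\le\cI_{V_l}(X_l)+\cI_{V_l[X_l]}(X_{l+1})\le\frac{|X_l|}H+\frac{2l}H|X_{l+1}| .
\]
Therefore $|X_{l+1}|\le|X_l|/2$, and $|X_l|<2^{1-l}H\gamma$.

\textbf{4) Termination.} We have $2^{H/2}\ge2\gamma$, and $2^{H/2}\ge H$ because $H\ge4$. So $2^{1-H}H\gamma\le1$, and some list $X_l$ with $l\le H$ is empty. For that $l$, Eq.~\eqref{eq:greedy} gives $\log(1+\varphi(x)^\top V^{-1}\varphi(x)/H)\le2$ for all $x$. Finally, $e^2-1<7$. \qed

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
Rewards lie in $[-1,1]$, so each $C_l$ is positive definite with diagonal entries at most $1$. Theorem~\ref{thm:design} therefore applies to every run. The algorithm uses at most $2nH\le N$ users, and they send at most $2n\cdot2H\gamma\le2\gamma N$ scalars.

\textbf{1) The covariance estimates.} Condition on the phases before $l$, which determine $X_l$. Let $Q_l=\E\,yy^\top$, where $y$ is the reward vector of a new user on $X_l$. For each calibration user $u$, set
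\[
Y_u=(Q_l+\eta I)^{-1/2}(y_uy_u^\top+\eta I)(Q_l+\eta I)^{-1/2}.
\]
These matrices are independent and have mean $I$. Since $\|y_u\|_2^2\le H\gamma$ and $n\ge32\log T$,
\[
\|Y_u\|\le1+\frac{H\gamma}\eta=1+\frac n{32\log T}\le\frac n{16\log T}.
\]
By Lemma~\ref{lem:chernoff}, except with probability $|X_l|/T^2$,
\begin{equation}\label{eq:cov}
Q_l\preceq Q_l+\eta I\preceq2(\hat Q_l+\eta I)=2(1+\eta)C_l .
\end{equation}
So~\eqref{eq:cov} holds in all phases, except with probability $2H\gamma/T^2\le1/T$.

\textbf{2) Bias and variance.} Condition on all calibration data, and suppose that~\eqref{eq:cov} holds in all phases. This fixes the lists, the matrices $C_l$, and $V$. The estimation users played no part in these choices. Their vectors are thus independent, with mean $\Phi_lf$ and second moment $Q_l$ in phase $l$.

Fix $x$, and write $\varphi=\varphi(x)$ and $w_l=C_l^{-1}\Phi_lV^{-1}\varphi$. Then $\hat f_g(x)=\sum_lw_l^\top\bar y_{l,g}$. Since $\sum_l\Phi_l^\top C_l^{-1}\Phi_l=V-\lambda I$ and $V\succeq\lambda I$,
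\[
|\E\hat f_g(x)-f(x)|=\lambda|\varphi^\top V^{-1}f|\le\lambda\|V^{-1}\varphi\|\le\sqrt{\lambda\,\varphi^\top V^{-1}\varphi}\le\sqrt{14H\gamma/T}.
\]
Also $\sum_lw_l^\top C_lw_l=\varphi^\top V^{-1}(V-\lambda I)V^{-1}\varphi\le7H$. By~\eqref{eq:cov} and $n\ge G$,
\[
\operatorname{Var}\hat f_g(x)\le\frac{\sum_lw_l^\top Q_lw_l}{\lfloor n/G\rfloor}\le\frac{28(1+\eta)HG}{n}=:s^2 .
\]
Since $n\ge N/(4H)$, we have $s=O\big(H\sqrt{L/N}+H^2\sqrt{\gamma L\log T}/N\big)$.

\textbf{3) Regret.} By Lemma~\ref{lem:median} and a union bound,
\[
\max_x|\hat f(x)-f(x)|\le\omega:=\sqrt{14H\gamma/T}+2s,
\]
except with probability $|\cD|e^{-2L}\le1/T$. The final action then loses at most $2\omega$ per round. Exploration costs at most $4H\gamma\le4\sqrt{H\gamma T}$. The two failure events contribute at most $4$ to the expected regret. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}
All users in this section observe $f_u(x_t)$ without noise. Let $M=8T$. We use two facts. First, features of norm at most $1$ in dimension $r$ have $\gamma_T\le\frac r2\log(1+T)$. Second, for every $d$ there are unit vectors $v_1,\dots,v_M\in\mathbb R^d$ with
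\begin{equation}\label{eq:jl}
|\langle v_a,v_b\rangle|\le\mu:=2\sqrt{(\log M)/d}\qquad(a\ne b).
\end{equation}
Indeed, for independent uniform vectors in $\{\pm d^{-1/2}\}^d$, Hoeffding's inequality bounds the probability of a violation by $\binom M2\cdot2M^{-2}<1$.

\begin{proof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:plower}]
Every algorithm is $(1,1)$-DP, so it suffices to prove Theorem~\ref{thm:plower}. We give one kernel for each term. The largest of the three bounds is at least a third of their sum.

\textbf{1) The first term.} Let $\cD=[M]$, $\kappa=\min\{1,\gamma/T\}$ and $k(x,x')=\kappa\one\{x=x'\}$. Then $\gamma_T\le\kappa T/2\le\gamma$. Draw $a$ uniformly from $\cD$, and let every user have $f_u(x)=f(x)=\sqrt\kappa\,\one\{x=a\}$. This function has norm $1$. All feedback is zero until $a$ is played, so $a$ is played with probability at most $T/M=1/8$. The expected regret is at least $\frac78\min\{T,\sqrt{\gamma T}\}$.

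\textbf{2) The second term.} This is Assouad's argument. Let $h=\lfloor L\rfloor$ and $\cD=\{\pm1\}^h$, with features $x/\sqrt h$. Then~\eqref{eq:par} holds. Draw $a$ uniformly from $\cD$, and put $\Delta=\min\{1/2,\sqrt{h/(8N)}\}$. A user consists of a uniform index $j\in[h]$ and a sign $\xi$ with conditional mean $\Delta a_j$. Her function is $f_u(x)=\xi x_j$. Thus $f(x)=\Delta\langle a,x\rangle/h$ and $\|f\|\le\Delta$.

The laws of one user before and after flipping $a_j$ have Kullback--Leibler divergence $\frac\Delta h\log\frac{1+\Delta}{1-\Delta}\le4\Delta^2/h$. By Pinsker's inequality, the laws of $N$ users are within total variation distance $1/2$. So each coordinate of each played action differs from that of $a$ with probability at least $1/4$. Each wrong coordinate costs $2\Delta/h$, so the expected regret is at least $T\Delta/2$.

\textbf{3) The third term.} Let $h=\lfloor L/\log M\rfloor\ge1$ and $d=\lfloor2\gamma/L\rfloor\ge\gamma/L\ge16\log M$. Take vectors as in~\eqref{eq:jl}, so that $\mu\le1/2$. Let $\cD=[M]^h$, with features $h^{-1/2}(v_{x_1},\dots,v_{x_h})$. Then $\log|\cD|\le L$ and $\gamma_T\le\frac{hd}2\log(1+T)\le\gamma$. Put
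\[
p=\min\Big\{\frac1{2h},\frac1{8\eps N}\Big\},\qquad \Delta=\min\Big\{\frac12,\frac{hp}{2\mu}\Big\}.
\]
Draw $a$ uniformly from $\cD$. A user has type $0$ with probability $1-hp$, and each type $j\in[h]$ with probability $p$. The reward functions of these types are
\[
g_0(x)=\frac\Delta h\sum_{i=1}^h\one\{x_i=a_i\},\qquad g_j(x)=g_0(x)+\frac\Delta{hp}\langle v_{a_j},v_{x_j}\rangle\one\{x_j\ne a_j\}.
\]
They are bounded in absolute value by $\Delta+\Delta\mu/(hp)\le1$. Their average is $f(x)=\frac\Delta h\sum_j\langle v_{a_j},v_{x_j}\rangle$, which has norm at most $\Delta$. Moreover,
\begin{equation}\label{eq:gap}
f(a)-f(x)\ge\frac\Delta{2h}\,|\{j:x_j\ne a_j\}| .
\end{equation}

Fix $j$. Let $E$ be the event that some played action has $j$-th coordinate $a_j$. Let $P$ be the population, and let $P'$ be $P$ conditioned on the type not being $j$. Let $q_i$ be the probability of $E$, averaged over $a$, when the first $i$ users come from $P$ and the other $N-i$ come from $P'$.

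To bound $q_0$, fix the users' types, the algorithm's randomness, and all coordinates of $a$ except $a_j$. Consider the run in which the indicator $\one\{x_j=a_j\}$ in $g_0$ is replaced by zero. No user has type $j$, so this run does not depend on $a_j$. It agrees with the true run until $E$ occurs, and it uses at most $T$ values in coordinate $j$. Hence $q_0\le T/M=1/8$.

A draw from $P$ is a draw from $P'$ that is replaced by a user of type $j$ with probability $p$. For each fixed $a$, privacy applies to this replacement. Since $e^\eps\le1+2\eps$,
\[
q_i\le(1-p)q_{i-1}+p(e^\eps q_{i-1}+\delta)\le(1+2p\eps)q_{i-1}+p\delta .
\]
As $Np\delta\le Np\eps\le1/8$, it follows that $q_N\le e^{1/4}(1/8+1/8)<1/2$.

This holds for every $j$, so by~\eqref{eq:gap} the expected regret is at least $T\Delta/4$. If $p=1/(2h)$, then $\Delta=1/2$. Otherwise $\Delta=\min\{1/2,\,h/(16\mu\eps N)\}$, and
\[
\frac h\mu\ge\frac L{2\log M}\cdot\frac12\sqrt{\frac\gamma{L\log M}}=\frac{\sqrt{\gamma L}}{4\log^{3/2}M}. \qedhere
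\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
Use the kernel of part 3 with $L=\log M$. Then $h=1$ and $\mu\le\min\{1/2,\,2(\log M)/\sqrt\gamma\}$. Let $\Delta=\min\{1/2,\,1/(6\mu\sqrt N)\}$. Draw an ordered pair $(a,b)$ of distinct actions uniformly, and set
\[
g(x)=\langle v_a-v_b,v_x\rangle,\qquad f=\Delta g .
\]
Then $\|f\|\le1$ and $f(a)\ge\Delta/2$. A user draws a sign $\xi$ with mean $2\mu\Delta$. Her function equals $f$ on $\{a,b\}$ and $\xi g/(2\mu)$ elsewhere. It is bounded by $1$ and has mean $f$.

With probability at least $3/4$, the list contains neither $a$ nor $b$. Condition on such a list and on the set $\{a,b\}$. Exchanging $a$ and $b$ replaces $f$ by $-f$. Its effect on the feedback is the same as reversing the mean of $\xi$. The divergence per user is at most $16\mu^2\Delta^2$, so the two laws of the feedback are within total variation distance $\sqrt{8N}\mu\Delta\le1/2$. Every action has $f(x)\le0$ under at least one of the two orders. Hence $f(\hat x)\le0$ with conditional probability at least $1/4$, and the expected error is at least $3\Delta/32$.
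\end{proof}

\section{Proofs for Certify-then-Estimate}\label{app:private}
By~\eqref{eq:ridge} and $\|f\|\le1$, the condition $\sigma_X^2(x)\le\rho$ implies
\begin{equation}\label{eq:small}
\|w_X(x)\|_2\le1,\qquad |w_X(x)^\top\Phi_Xf-f(x)|\le\sqrt\rho .
\end{equation}

\begin{lemma}[No amplification at a typical action]\label{lem:typical}
Let $x_0,\dots,x_m$ be i.i.d.\ from any distribution on $\cD$, and let $X=(x_1,\dots,x_m)$. Let $y$ be the reward vector on $X$ of an independent user. Then
\[
\bP[\sigma_X^2(x_0)>\rho]\le\tfrac14,\qquad \E\big[(w_X(x_0)^\top y)^2\,\one\{\sigma_X^2(x_0)\le\rho\}\big]\le9 .
\]
\end{lemma}
\begin{proof}
Extend $y$ by a reward of the same user at $x_0$, and call the result $Y$. The pairs $(x_i,Y_i)$ are exchangeable. Let $K$ be the kernel matrix of all $m+1$ points, and let $A=(K+\rho I)^{-1}$. Let $\sigma_i^2$ and $\hat Y_i$ be the posterior variance and the ridge prediction at $x_i$, computed from the other $m$ points. Block inversion gives the leave-one-out identities~\cite[Section 5.4.2]{RW}
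\[
A_{ii}=\frac1{\sigma_i^2+\rho},\qquad Y_i-\hat Y_i=(\sigma_i^2+\rho)(AY)_i .
\]
By the first identity, the inequality $t/(1+t)\le\log(1+t)$, and Lemma~\ref{lem:gain},
\[
\sum_i\frac{\sigma_i^2}{\sigma_i^2+\rho}=\operatorname{tr}(KA)\le\log\det(I+K/\rho)\le2\gamma .
\]
So at most $4\gamma\le(m+1)/4$ indices have $\sigma_i^2>\rho$. For the other indices, the second identity gives $|\hat Y_i|\le|Y_i|+2|(\rho AY)_i|$. Since $\|\rho A\|\le1$,
\[
\sum_i\hat Y_i^2\,\one\{\sigma_i^2\le\rho\}\le9\|Y\|_2^2 .
\]
Both claims follow from exchangeability and $\E\|Y\|_2^2\le m+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
\textbf{1) Privacy.} Each record enters at most one call of the private routine. The list used in that call depends only on earlier calls and on the agent's randomness. Everything after the call is a randomized function of the releases so far and of other records. Privacy follows by post-processing. The algorithm uses at most $4JGn\le N$ users.

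\textbf{2) Every action is certified.} Put $\varsigma^2=m\chi^2/n^2$. Condition on the history up to the choice of $X_l$, and consider $x\in\cD_l$ with $\sigma_{X_l}^2(x)\le\rho$. Write $w=w_{X_l}(x)$. Let $v$ be the variance of $w^\top y$ for the reward vector $y$ of a new user on $X_l$. By~\eqref{eq:oracle} and~\eqref{eq:small},
\[
\E(w^\top z_g)^2\le2v/n+2\varsigma^2 .
\]
Now average over $X_l$ and over a uniform $x\in\cD_l$. By Lemma~\ref{lem:typical}, the first test in Step 3 fails with probability at most $1/4$. By the same lemma and Markov's inequality, the first test passes and the second fails with probability at most $(18/n+2\varsigma^2)/\tau=1/4$. Thus $\E|\cD_{l+1}|\le\frac12\E|\cD_l|$. All actions are therefore certified, except with probability $2^{-J}|\cD|\le1/T$.

\textbf{3) Certified actions have small variance.} With $x$, $w$ and $v$ as above, suppose that
\[
v>\bar v:=256n\tau+2m/n .
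\]
Write $w^\top z_g=S+S'$, where $S'$ is the contribution of the privacy noise. The variable $S$ is an average of $n$ independent centered variables with variance $2v$. Each is bounded by $2\|w\|_1\le2\sqrt m$. Hence $\E S^2=2v/n$ and, because $v\ge2m/n$,
\begin{equation}\label{eq:fourth}
\E S^4\le3(2v/n)^2+8mv/n^3\le4(\E S^2)^2 .
\end{equation}
The Paley--Zygmund inequality gives $\bP[S^2\ge v/n]\ge1/16$. Markov's inequality gives
\[
\bP[S'^2>v/(4n)]\le8n\varsigma^2/v\le n\tau/v\le1/256 .
\]
So $(w^\top z_g)^2\ge v/(4n)$ with probability at least $1/32$, independently over $g$. By the Chernoff bound, this happens for at least $G/64$ values of $g$, except with probability $e^{-G/256}\le e^{-3L}$. The test statistic is then at least $v/(256n)>\tau$, and $x$ is not certified.

We have $J\le e^L$, because $L\ge\log16$. A union bound over phases and actions shows that every action has $v\le\bar v$ in the phase that certifies it, except with probability $J|\cD|e^{-3L}\le1/T$.

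\textbf{4) Regret.} Condition on the certification phases, and suppose that the conclusions of parts 2 and 3 hold. For each $x$, the $G$ estimates in Step 4 are independent. By~\eqref{eq:small}, their common mean is within $\sqrt\rho=O(\sqrt{\gamma/T})$ of $f(x)$. The averaged vectors have at most $Jm$ entries, and $n\ge N/(8JG)$. So each estimate has variance at most
\[
s^2:=\frac{\bar v}{2Jn}+\frac{Jm\chi^2}{(2Jn)^2}=O\Big(\frac1{Jn}+\frac{m(1+\chi^2)}{Jn^2}\Big)=O\Big(\frac LN+\frac{\gamma(1+\chi^2)L^3}{N^2}\Big).
\]
By Lemma~\ref{lem:median} and a union bound, $\max_x|\hat f(x)-f(x)|\le\sqrt\rho+2s$, except with probability $1/T$. Exploration lasts at most $2Jm$ rounds, and the three failure events contribute at most $6$. Therefore
\[
\E[R(T)]\le4Jm+2T(\sqrt\rho+2s)+6. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Lemma~\ref{lem:typical} uses only the bound $\E Y_i^2\le1$. In parts 2--4 of the preceding proof, boundedness is used only for~\eqref{eq:fourth}. Now $S$ is a centered Gaussian variable, so $\E S^4=3(\E S^2)^2$ for every $v$. We may therefore drop the term $2m/n$ from $\bar v$. With $\chi=0$, this gives $\bar v=256\cdot72$ and $s^2=O(L/N)$.
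\end{proof}

\end{document}
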